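\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\e}{\varepsilon}
\newcommand{\g}{\gamma}
\newcommand{\w}{\omega}
\newcommand{\sgn}{\operatorname{sgn}}

\title[Minimality depending on the metric at every point]{Strictly abnormal geodesics whose minimality depends on the metric at every point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Paddeu and Socionovo found a strictly abnormal geodesic that loses local minimality at one point after a change of the metric. We show that this can happen at all points at once. We give a polynomial distribution of rank 2 on $\R^5$ with an abnormal line that, for any smooth metric, is locally minimizing where a curvature of the line is below $14400/323$, and is not where it is above. For a similar distribution on $\R^{18}$, we find an analytic metric near the line that lies at the transition. For this metric, the length-minimizers between any two nearby points of the line form a Hilbert cube. For the same distribution, every closed set of times is the set where local minimality fails for some smooth metric.
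\end{abstract}

\maketitle

\section{Introduction}

Whether a horizontal curve is abnormal depends only on the distribution. Whether it minimizes length may also depend on the metric. For the strictly abnormal geodesic of Montgomery \cite{Mon94} this second dependence is absent, at least for short arcs. More generally, Liu and Sussmann \cite{LS95} proved that in rank 2 every \emph{nice} abnormal curve is locally minimizing for all metrics, see also \cite{AS96}. Here nice means that an abnormal lift never annihilates all brackets of length three. Times at which it does are called \emph{degeneracy points}.

Paddeu and Socionovo \cite{PS25} showed that the metric matters at a degeneracy point. For the frame $\partial_1$, $\partial_2+x_1^2x_2^{10}\partial_3$ on an open subset of $\R^3$, the curve $t\mapsto(0,t,0)$ is a strictly abnormal geodesic near $t=0$ for one metric, and is not for another. Boarotto, Paddeu, and Socionovo \cite{BPS} then characterized local minimality at a degeneracy point for a class of curves in quasi-homogeneous structures on $\R^3$. Their condition compares the orders of vanishing of the curvature and of the Legendre coefficient. In these results, as for the non-smooth geodesic of \cite{CJMRSSS}, minimality is in doubt at a single time.

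This leads to the following question. \emph{In rank 2, can the metric decide the minimality of a strictly abnormal curve at every one of its points? If so, what are the geodesics for a metric at the transition?} We answer the first part affirmatively in dimension 5, and we describe the transition in an example of dimension 18.

Our distributions are obtained from those of \cite{PS25} by adding a chain of primitives. Let $m\ge3$ and $M:=\R^{m+2}$, with coordinates $(t,y,z)$, where $y=(y_0,\dots,y_{m-1})$. Let $\psi=\psi(y)\not\equiv0$ be a sum of squares of polynomials that vanish at $0$. We set
\begin{equation}\label{eq:frame}
X_1:=\partial_{y_{m-1}},\qquad X_2:=\partial_t+\sum_{j=0}^{m-2}y_{j+1}\partial_{y_j}+\psi(y)\partial_z ,
\end{equation}
and $\D:=\operatorname{span}\{X_1,X_2\}$. This distribution is bracket-generating (Lemma \ref{lem:bg}). Since $\psi$ and $d\psi$ vanish at $0$, the line
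\[
\g(t):=(t,0,0),\qquad t\in\R,
\]
is abnormal, with lift $dz$. We call $\g$ \emph{locally minimizing at $t_0$} if $\g|_{[t_0-\e,t_0+\e]}$ is a length-minimizer for some $\e>0$. Arcs are always non-constant, and uniqueness of minimizers is meant up to reparametrization.

Let $g$ be a smooth metric on $\D$, defined at least near $\g$. We put
\[
\cL(t,y_0,\dots,y_m,z):=|X_2+y_mX_1|_g,\quad a_j(t):=\partial_{y_j}\cL(t,0),\quad \mu(t):=\partial^2_{y_m}\cL(t,0)>0,
\]
and we define the \emph{curvature} of $\g$ by
\begin{equation}\label{eq:kappa}
\kappa_g:=-\frac2\mu\sum_{j=0}^m(-1)^j\frac{d^ja_j}{dt^j}.
\end{equation}
It depends only on the $m$-jet of $g$ along $\g$. An arc of $\g$ is normal if and only if $\kappa_g$ vanishes identically on it (Lemma \ref{lem:var}). Our first result says that, for minimality, this equation is replaced by an inequality.

\begin{theorem}\label{thm:A}
Let $m=3$, so that $M=\R^5$, and let
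\[
\psi:=(Q^3-y_0^5)^2,\qquad Q:=\frac{11y_1^2-12y_0y_2}{36},\qquad \kappa_*:=\frac{14400}{323}.
\]
Let $g$ be any smooth metric on $\D$ and let $t_0\in\R$.
\begin{itemize}
\item[(i)] If $\kappa_g(t_0)<\kappa_*$, then for some $\e>0$ the arc $\g|_{[t_0-\e,t_0+\e]}$ is the unique length-minimizer between its endpoints.
\item[(ii)] If $\kappa_g(t_0)>\kappa_*$, then no arc of $\g$ containing $\g(t_0)$ is a length-minimizer.
\end{itemize}
\end{theorem}

\begin{example}
In the setting of Theorem \ref{thm:A}, let $\alpha\in\R$ and, near $\g$, let
\[
g(X_1,X_1)=1,\qquad g(X_1,X_2)=0,\qquad g(X_2,X_2)=1-\alpha y_0 .
\]
Then $\kappa_g\equiv\alpha$. For $\alpha=44$, the line $\g$ is locally minimizing at every time and none of its arcs is normal. For $\alpha=45$, none of its arcs is a length-minimizer. Both statements persist under perturbations of $g$ that are uniformly $C^3$-small along $\g$.
\end{example}

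The threshold comes from a family of competing curves. For $I=[\alpha,\beta]$, let
\[
q_I(t):=\max\Big\{\frac{(t-\alpha)(\beta-t)}{\beta-\alpha},0\Big\},\qquad f_I:=q_I^{2m}.
\]
We call $f_I$ the \emph{bump} over $I$. For a closed set $K$ with $\{t_1,t_2\}\subset K\subset[t_1,t_2]$, let $f_K$ be the sum of the bumps over the gaps of $K$, that is, over the closures of the components of $[t_1,t_2]\setminus K$. We set
\[
\g_K(t):=\big(t,f_K(t),f_K'(t),\dots,f_K^{(m-1)}(t),0\big),\qquad t\in[t_1,t_2].
\]
We choose $\psi$ so that all these curves are horizontal. For a bump over a short interval, the length gained from the curvature and the length lost by leaving $\g$ have the same order, and the threshold is the value at which they cancel.

Theorem \ref{thm:A} leaves out the case $\kappa_g(t_0)=\kappa_*$. In higher dimension we can reach the transition. Let $\bar g$ be the metric for which $X_1,X_2$ are orthonormal.

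\begin{theorem}\label{thm:B}
Let $m=16$, so that $M=\R^{18}$. There are a polynomial $\psi$ as above, a number $r>0$, and an analytic function $\Phi:(-r,r)\to(0,\infty)$ with the following properties. For $|\theta|$ small, consider the metric $g_\theta:=(\Phi(y_0)+\theta y_0)^2\bar g$ on $\{|y_0|<r\}$. Then no arc of $\g$ is normal, and:
\begin{itemize}
\item[(i)] if $\theta>0$, every sufficiently short arc of $\g$ is the unique length-minimizer between its endpoints;
\item[(ii)] if $\theta<0$, no arc of $\g$ is a length-minimizer;
\item[(iii)] if $\theta=0$, there is $T>0$ such that, whenever $0<t_2-t_1\le T$, the length-minimizers from $\g(t_1)$ to $\g(t_2)$ are exactly the reparametrizations of the curves $\g_K$. Parametrized by arc-length and endowed with the uniform topology, they form a space homeomorphic to the Hilbert cube $[0,1]^{\mathbb N}$.
\end{itemize}
\end{theorem}

Thus, for $\theta=0$, short arcs of $\g$ are minimizing, but none of them is the only minimizer between its endpoints. A minimizer may leave $\g$ at any time and return at any later time in $[t_1,t_2]$.

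Branching of normal geodesics was discovered by Mietton and Rizzi \cite{MR20}, and branching in analytic structures by Rossi, Schiavoni Piazza, and Socionovo \cite{RSS}. Finite-dimensional families of branching abnormal geodesics appear in \cite{CLN,RST}, and \cite{RST} contains a smooth example with countably many branching points. We know of no earlier analytic example with an infinite-dimensional set of minimizers between two points, or with a geodesic that branches at every point.

The set of times where minimality fails is always closed, and in \cite{PS25} it has at most one element. For the distribution of Theorem \ref{thm:B} it is arbitrary.

\begin{theorem}\label{thm:C}
Let $\D$ be the distribution of Theorem \ref{thm:B}. For every closed set $Z\subset\R$, there is a smooth metric on $\D$ near $\g$ for which no arc of $\g$ is normal and $Z$ is the set of times at which $\g$ is not locally minimizing.
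\end{theorem}

We do not claim that the dimensions 5 and 18 are the smallest possible.

The use of a square in the last coordinate, and the estimate of its integral from above and from below, come from Liu and Sussmann \cite{LS95}. They are also the basis of \cite{CJMRSSS,PS25}. Calibrations with an error term, combined with integration by parts along a chain of primitives, were used by Cavallucci, Le Donne, and Nicolussi Golo \cite{CLN}. What is different here is that the zero set of $\psi$ carries horizontal excursions from $\g$ at all scales and positions.

In Section 2, we compute the first variation of the length and the length of a bump. In Section 3, we prove Theorem \ref{thm:A}. Section 4 contains the proofs of Theorems \ref{thm:B} and \ref{thm:C}.

\section{Preliminaries}

We refer to \cite{ABB20} for the basic notions. We write $L$ for the length with respect to $g$. The letters $c,C$ denote positive constants that may change from line to line. They never depend on $\e$ or on the competing curve.

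A \emph{competing curve} for $\g|_{[t_1,t_2]}$ is a horizontal curve $\w$ from $\g(t_1)$ to $\g(t_2)$. We parametrize it by $\bar g$-arc-length $s\in[0,\tau]$, and we write $\w(s)=(t(s),y(s),z(s))$. Then
\begin{equation}\label{eq:comp}
\dot t^2+\dot y_{m-1}^2=1,\qquad \dot y_j=y_{j+1}\dot t\quad(j\le m-2),\qquad \int_0^\tau\psi(y)\,\dot t\,ds=0 .
\end{equation}
If $t_1,t_2$ are within $\e$ of a given time, $\e$ is small, and $L(\w)\le L(\g|_{[t_1,t_2]})$, then $\tau\le C\e$. In particular, $\w$ stays in a small neighborhood of $\g(t_1)$.

\begin{lemma}\label{lem:bg}
The distribution $\D$ is bracket-generating.
\end{lemma}

\begin{proof}
The frame is analytic. By Nagano's theorem \cite{Nag66}, its Lie algebra spans at each point the tangent space to the orbit. So it suffices to join any two points by a horizontal curve. The projection of the frame to the variables $(t,y)$ is bracket-generating, and the frame is invariant under translations in $z$. Hence we only need to join $0$ to $(0,0,z)$ for small $z\ge0$, and then iterate or reverse such curves.

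Pick $f\in C^\infty_c(0,1)$ with $\psi(f,\dots,f^{(m-1)})\not\equiv0$. Follow the horizontal curve with $y_0=\lambda f(t)$ from $t=0$ to $t=1$, and come back along $y=0$. The final value of $z$ is continuous in $\lambda$, zero for $\lambda=0$, and positive for $\lambda=1$.
\end{proof}

We record some properties of the bumps. In the interior of $I$ we have
\begin{equation}\label{eq:bump}
q_I'^2-2q_Iq_I''=1,\qquad |f_I^{(j)}|\le Cq_I^{2m-j}\quad(0\le j\le 2m).
\end{equation}
The function $q_I$ is 1-Lipschitz, and
\begin{equation}\label{eq:dist}
\tfrac12\operatorname{dist}(t,\R\setminus I)\le q_I(t)\le\operatorname{dist}(t,\R\setminus I).
\end{equation}
If $I=[\alpha,\alpha+\ell]$ and $x\in[0,1]$, then $f_I(\alpha+\ell x)=\ell^{2m}\eta(x)$, where $\eta(x):=(x(1-x))^{2m}$. We set
\[
\kappa^*_m:=\frac{\int_0^1(\eta^{(m)})^2}{\int_0^1\eta},\qquad
\cE(I):=\int_I\big(\cL(t,f_I,\dots,f_I^{(m)},0)-\cL(t,0)\big)dt .
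\]
By \eqref{eq:bump}, the series defining $f_K$ converges in $C^{2m-1}$, and the derivatives of $f_K$ up to order $2m-1$ vanish on $K$. Therefore, if $\psi$ vanishes on the jets of all bumps, then $\g_K$ is a competing curve and
\begin{equation}\label{eq:lengthK}
L(\g_K)-L(\g|_{[t_1,t_2]})=\sum_{I\text{ gap of }K}\cE(I).
\end{equation}

\begin{lemma}\label{lem:var}
An arc $\g|_I$ is normal if and only if $\kappa_g\equiv0$ on $I$. Moreover, as $I$ shrinks to a point $t_0$,
\begin{equation}\label{eq:excess}
\cE(I)=\tfrac12\mu(t_0)\,|I|^{2m+1}\Big(\int_0^1\eta\Big)\big(\kappa_m^*-\kappa_g(t_0)+o(1)\big).
\end{equation}
\end{lemma}

\begin{proof}
An arc is normal if and only if the differential of the length vanishes on the kernel of the differential of the end-point map. Since $\psi$ and $d\psi$ vanish at $0$, this kernel is spanned by infinitesimal reparametrizations and by the variations $\delta y_j=f^{(j)}$, where $f\in H^m_0(I)$. On the latter, the differential of the length equals
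\begin{equation}\label{eq:first}
\int_I\sum_{j=0}^ma_jf^{(j)}dt=-\frac12\int_I\mu\kappa_gf\,dt .
\end{equation}
This gives the first claim. For the second, note that $f_I^{(j)}=O(|I|^{2m-j})$. Hence the integrand defining $\cE(I)$ is $\sum_ja_jf_I^{(j)}+\frac12\mu(f_I^{(m)})^2+O(|I|^{2m+1})$. We conclude by \eqref{eq:first} and a change of variable.
\end{proof}

\section{Proof of Theorem \ref{thm:A}}

In this section $m=3$ and $P:=Q^3-y_0^5$. We write $u$ for $y_3$, and we set
\[
D:=y_1\partial_{y_0}+y_2\partial_{y_1}+u\partial_{y_2},\qquad \|y\|:=(y_0^{20}+y_1^{24}+y_2^{30})^{1/120}.
\]
Homogeneity refers to the weights $6,5,4,3$ for $y_0,y_1,y_2,u$. Thus $P$ has degree $30$, $\|y\|$ has degree $1$, and $D$ lowers degrees by one. A function of $y$ that is homogeneous of degree $7$ and $C^1$ away from $0$ is $C^1$ everywhere, and its differential vanishes at $0$.

On $\{\pm y_0>0\}$ we use the coordinates
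\[
v:=|y_0|^{1/6},\qquad p:=Dv,\qquad \Delta:=p^2-2vD^2v .
\]
Differentiating $y_0=\pm v^6$ and using $vDp=\frac12(p^2-\Delta)$, we find
\begin{equation}\label{eq:coord}
\begin{gathered}
y_1=\pm6v^5p,\qquad y_2=\pm v^4(33p^2-3\Delta),\\
u=\pm\big(v^3(165p^3-45p\Delta)-3v^4D\Delta\big).
\end{gathered}
\end{equation}
Hence $Q=v^{10}\Delta$ and $P=v^{30}(\Delta^3\mp1)$. By \eqref{eq:bump}, $P$ vanishes on the jets of all bumps. The set $\{P=0\}\setminus\{0\}$ is the union of
\[
V_\pm:=\{\pm y_0>0,\ \Delta=\pm1\}\cup\{y_0=y_1=0,\ \pm y_2>0\}.
\]
By \eqref{eq:coord}, these two disjoint sets are closed in $\R^3\setminus\{0\}$.

The polynomial $\vartheta(p):=\frac{225}{323}(4114p^5-1298p^3+128p)$ satisfies
\[
7p\,\vartheta+\tfrac12(p^2-1)\vartheta'=(165p^3-45p)^2-\kappa_* .
\]
On $\{y_0>0\}$ we set $U:=v^3(165p^3-45p)$ and
\[
F_*:=v^7\vartheta(p)-6v^4U(\Delta-1).
\]
Where $y_0>0$ and $\Delta=1$, we have $u-U=-3v^4D\Delta$, and so
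\begin{equation}\label{eq:Fstar}
DF_*=U^2-\kappa_*y_0+2U(u-U)=u^2-\kappa_*y_0-(u-U)^2 .
\end{equation}
Along a bump we have $u=U$ and $|p|\le1$, and $F_*$ tends to $0$ at both ends. Integrating \eqref{eq:Fstar}, we obtain $\kappa_3^*=\kappa_*$.

The next lemma extends \eqref{eq:Fstar} to all of $\R^3$, at the price of an error controlled by $P$.

\begin{lemma}\label{lem:calib}
For every $\kappa<\kappa_*$, there are $F\in C^1(\R^3)$, homogeneous of degree $7$, and $c,C>0$ such that
\[
u^2-\kappa y_0-DF\ge c\,(u^2+\|y\|^6)-C|P(y)|^{1/5}\qquad\text{for all }(y,u)\in\R^4 .
\]
\end{lemma}

\begin{proof}
Write $G_F$ for the left-hand side. It is continuous and homogeneous of degree $6$. By compactness of the sphere $\{u^2+\|y\|^6=1\}$, it is enough to have $G_F>0$ on
\[
\Sigma:=\{u^2+\|y\|^6=1,\ P(y)=0\}.
\]
Consider the sets
\[
Y_1:=\{y_0>0,\ \Delta=1,\ |p|\le1\},\qquad Y_2:=\{y_0=y_1=0,\ y_2\ne0\}.
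\]
They are disjoint, invariant under dilations, and closed in $\R^3\setminus\{0\}$. Using cutoff functions of degree $0$, we choose a $C^1$ function $F_0$ of degree $7$ that equals $F_*$ near $Y_1$ and $-y_1\sgn(y_2)|y_2|^{1/2}$ near $Y_2$. By \eqref{eq:Fstar} and a direct computation,
\[
G_{F_0}=\begin{cases}(u-U)^2+(\kappa_*-\kappa)y_0&\text{if }y\in Y_1,\\ u^2+|y_2|^{3/2}&\text{if }y\in Y_2\cup\{0\}.\end{cases}
\]
So $G_{F_0}>0$ at the points of $\Sigma$ with $y\in Y_1\cup Y_2\cup\{0\}$.

Next, let $\lambda_\pm$ be smooth, odd, non-decreasing functions, equal to $p^{7/5}$ for $p\ge2$. We require that $\lambda_+$ vanish exactly on $[-1,1]$ and that $\lambda_-'>0$. The function $v^7\lambda_\pm(p)$ on $\{\pm y_0>0\}$ depends only on $(y_0,y_1)$, and it equals $\pm\sgn(y_1)|y_1/6|^{7/5}$ where $|p|\ge2$. We extend it to $\{\pm y_0\le0\}$ by this formula. The extension is $C^1$ away from $(y_0,y_1)=0$. Being homogeneous of degree $7$, it is also $C^1$ there, with zero differential.

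Let $F_1$ be a $C^1$ function of degree $7$ that agrees near $V_\pm$ with the corresponding extension. Then $DF_1=0$ for $y\in Y_2\cup\{0\}$, while
\[
DF_1=v^6\big(7p\lambda_\pm+\tfrac12(p^2\mp1)\lambda_\pm'\big)\qquad\text{for }y\in V_\pm\setminus Y_2 .
\]
Hence $DF_1\ge0$ on $\Sigma$, and $G_{F_0}>0$ at the points of $\Sigma$ where $DF_1=0$. For $N$ large, the function $F:=F_0-NF_1$ satisfies $G_F=G_{F_0}+NDF_1>0$ on the compact set $\Sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:A}]
If $\kappa_g(t_0)>\kappa_*$, then \eqref{eq:excess} gives $\cE(I)<0$ for all short intervals $I\ni t_0$. By \eqref{eq:lengthK}, this proves (ii).

Assume now that $\kappa:=\kappa_g(t_0)<\kappa_*$, and let $F$ be given by Lemma \ref{lem:calib}. Put $b_2:=a_3$, $b_1:=a_2-b_2'$, $b_0:=a_1-b_1'$, and
\[
H(t,y):=\int_{t_0}^t\cL(t',0)\,dt'+\sum_{j=0}^2b_j(t)y_j+\frac{\mu(t_0)}2F(y).
\]
The increment of $H$ along an arc of $\g$ is the length of that arc. By \eqref{eq:kappa},
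\[
(X_2+uX_1)H=\cL(t,0)+\sum_{j=0}^3a_jy_j+\tfrac12\mu\kappa_gy_0+\tfrac12\mu(t_0)DF .
\]
Since $|y|\le C\|y\|^4$ near $0$, Taylor's formula gives
\begin{equation}\label{eq:taylor}
\cL-(X_2+uX_1)H=\tfrac12\mu(t_0)(u^2-\kappa y_0-DF)+o(1)(u^2+\|y\|^6)+O(|z|)
\end{equation}
as $(t,y,u,z)\to(t_0,0,0,0)$.

We claim that, near $\g(t_0)$, every vector $w=w_1X_1+w_2X_2$ with $w_1^2+w_2^2=1$ satisfies
\begin{equation}\label{eq:pointwise}
|w|_g-dH(w)\ge c\,(\|y\|^6+1-w_2)-C\big(|P|^{1/5}+|z|\big).
\end{equation}
Fix a small $\sigma>0$. If $|w_1|<\sigma w_2$, we apply \eqref{eq:taylor} and Lemma \ref{lem:calib} with $u=w_1/w_2$, and we use $1-w_2\le u^2$. The remaining vectors form a compact set that does not contain $X_2$. At $\g(t_0)$ we have $dH(w)=g(w,X_2)/|X_2|_g$, so the left-hand side of \eqref{eq:pointwise} is bounded below by a positive constant on this set. By continuity, the same holds at nearby points. The claim follows.

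Let $\w$ be a competing curve for $\g_\e:=\g|_{[t_0-\e,t_0+\e]}$ with $L(\w)\le L(\g_\e)$, where $\e$ is small. Set
\[
A:=\int_0^\tau(\|y\|^6+1-\dot t)\,ds,\qquad B:=\int_0^\tau P^2ds,\qquad \beta:=\max|P|,\qquad \rho:=\max\|y\|.
\]
Then $|z|\le B\le1$ and $\tau\le1$. Integrating \eqref{eq:pointwise} and using H\"older's inequality, we get
\begin{equation}\label{eq:AB}
0\ge L(\w)-L(\g_\e)\ge cA-CB^{1/10}.
\end{equation}
It remains to bound $B$ in terms of $A$. By homogeneity and by $\dot y_2^2\le2(1-\dot t)$,
\[
\Big|\frac d{ds}\|y\|^7\Big|\le C\big(\|y\|^6+\|y\|^3|\dot y_2|\big)\le C(\|y\|^6+1-\dot t).
\]
Hence $\rho^7\le CA$. Again by homogeneity, $P$ is Lipschitz along $\w$ with constant $\Lambda:=C\rho^{26}$. Since $P$ vanishes at both ends, we have $|P|\ge\beta/2$ on an interval of length $\beta/\Lambda$, if $\beta>0$. Together with the last equation in \eqref{eq:comp}, this yields
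\[
\frac{\beta^3}{4\Lambda}\le B=\int_0^\tau P^2(1-\dot t)\,ds\le\beta^2A .
\]
Therefore $\beta\le4\Lambda A$, and
\[
B\le16\Lambda^2A^3\le C\rho^{52}A^3\le CA^{73/7}.
\]
This bound is trivial if $\beta=0$. Now \eqref{eq:AB} gives $cA\le CA^{73/70}$. Since $A\le3\tau\le C\e$, we conclude that $A=0$ for $\e$ small. Thus $y\equiv0$ and $\dot t\equiv1$, that is, $\w$ is a reparametrization of $\g_\e$.
\end{proof}

\section{Proof of Theorems \ref{thm:B} and \ref{thm:C}}

At the transition there is no analogue of the bound $\rho^7\le CA$, because bumps of every size cost nothing. We compensate with a constraint that depends only on $y_0,\dots,y_8$, and therefore varies very slowly along horizontal curves. Throughout this section $m=16$, so that $f_I=q_I^{32}$.

We first define $\psi$. On $\{y_0\ne0\}$, let $v:=|y_0|^{1/32}$, $v_j:=X_2^jv$, and
\[
\xi:=\frac{v_1}v=\frac{y_1}{32y_0},\qquad \zeta:=\frac{v_2}v=\frac{32y_0y_2-31y_1^2}{(32y_0)^2}.
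\]
For $2\le j\le7$, consider the cubic polynomials
\begin{equation}\label{eq:S}
S_j:=y_0^2\Big(y_{j+1}-(32-j)\,\xi y_j-\frac{j(65-j)}2\,\zeta y_{j-1}\Big).
\end{equation}
Differentiating $j$ times the identity $vy_1=32v_1y_0$, we see that all $S_j$ vanish on the jets of $q^{32}$, whenever $q$ is a polynomial of degree at most 2. For $j=2$, the same computation gives
\begin{equation}\label{eq:S2}
S_2=32\,y_0^3\,v_3/v .
\end{equation}
To fix the height of the bumps we use a transvectant.

\begin{lemma}\label{lem:W}
There is a quadratic form $W(y_0,\dots,y_8)$ such that, for every polynomial $q$ of degree at most $2$ and $f:=q^{32}$,
\[
W(f,f',\dots,f^{(8)})=(q'^2-2qq'')^4\,q^{56}.
\]
\end{lemma}

\begin{proof}
Let
\[
W_0:=\sum_{j=0}^8(-1)^j\binom8j(64-j)!\,(56+j)!\;y_jy_{8-j}.
\]
For the binary form $\hat f(X,Y):=Y^{64}f(X/Y)$, the transvectant
\[
\sum_{j=0}^8(-1)^j\binom8j\big(\partial_X^j\partial_Y^{8-j}\hat f\big)\big(\partial_X^{8-j}\partial_Y^j\hat f\big)
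\]
is a form of degree $112$, and its construction commutes with the action of $SL_2$, see \cite[Chapter 5]{Olv99}. Its value at $(0,1)$ is $(56!)^{-2}W_0(f(0),\dots,f^{(8)}(0))$. By translation, the same formula holds at every $(t,1)$. Thus $W_0(f,\dots,f^{(8)})$ is a polynomial in $t$ of degree at most $112$. Each of its terms is divisible by $q^{56}$. So it is a constant multiple of $q^{56}$, if $\deg q=2$.

To find the constant, write $q=h(1+\frac12\zeta(t-t_0)^2)$, assuming $h\neq0$. The odd derivatives of $f$ vanish at $t_0$, while $f^{(2i)}(t_0)=H_i\zeta^ih^{32}$ with universal constants $H_i>0$ for $i\le4$. Hence the value of $W_0$ at $t_0$ is $w\zeta^4h^{64}$, with $w>0$ universal. The right-hand side in the statement equals $16\zeta^4h^{64}$ at $t_0$, and $q'^2-2qq''$ is constant. We take $W:=16W_0/w$. The remaining $q$ are covered by continuity.
\end{proof}

We define
\[
R:=W^4-y_0^7,\qquad P:=(R,S_2,\dots,S_7),\qquad \psi:=|P|^2 .
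\]
By \eqref{eq:bump} and Lemma \ref{lem:W}, $\psi$ vanishes on the jets of all bumps. The main step is to show that, unless some bump is a shortcut, the curves $\g_K$ are the only relevant competitors.

\begin{proposition}\label{prop:main}
Let $g=\phi(t,y_0)^2\bar g$, where $\phi$ is smooth and positive, and let $t_*\in\R$. Assume that $\cE(I)\ge0$ for all intervals $I$ contained in some neighborhood of $t_*$. Then there is $\e>0$ with the following property. If $t_*-\e\le t_1<t_2\le t_*+\e$, every competing curve $\w$ for $\g|_{[t_1,t_2]}$ with $L(\w)\le L(\g|_{[t_1,t_2]})$ is a reparametrization of some $\g_K$.
\end{proposition}

\begin{proof}
We take $\e$ small. Recall that $\tau\le C\e$. By \eqref{eq:comp}, we have $|y_j|\le\tau^{16-j}\le\frac12$. We extend $\w$ to all $s\in\R$ by following $\g$ with $\dot t=1$, and we set
\[
E:=\big|\{s:\dot t(s)<\tfrac12\}\big|\le\tau .
\]
For $s<s'$ we have
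\begin{equation}\label{eq:mono}
t(s')-t(s)\ge-E,\qquad t(s')-t(s)\ge\tfrac12(s'-s)-\tfrac32E .
\end{equation}
We shall use the following form of Taylor's formula, which is proved by induction on $k$. If $\dot F_j=F_{j+1}\dot t$ for $j<k$ and $F_k$ is $\Lambda$-Lipschitz on an interval, then on that interval
\begin{equation}\label{eq:Tay}
\Big|F_0(s)-\sum_{j=0}^k\frac{F_j(s_0)}{j!}(t(s)-t(s_0))^j\Big|\le\Lambda|s-s_0|^{k+1}.
\end{equation}

Let $\beta:=\max|P|$ along $\w$. Since $\int|P|^2\dot t\,ds=0$,
\begin{equation}\label{eq:L2}
\int|P|^2ds=\int|P|^2(1-2\dot t)\,ds\le3\beta^2E .
\end{equation}
Suppose first that $E=0$. Then $P\equiv0$, and $\w$ can be parametrized by $t$, with $y_j=f^{(j)}(t)$ for some $f\in C^{15}$. Let $K$ be the zero set of $f$ in $[t_1,t_2]$. By \eqref{eq:S2}, on each gap $I$ of $K$ the function $|f|^{1/32}$ is a quadratic polynomial that vanishes at both ends. So it equals $\lambda q_I$ for some $\lambda>0$. By Lemma \ref{lem:W}, the equation $R=0$ forces $f>0$ and $\lambda=1$. Thus $f=f_K$, as required.

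We now assume $E>0$ and show that $L(\w)>L(\g|_{[t_1,t_2]})$.

\smallskip
\emph{Step 1: we have $\beta\le CE^8$.} Let $|P|=\beta$ at the time $s_0$. Since $P$ depends only on $y_0,\dots,y_8$, we can apply \eqref{eq:Tay} with $F_j=X_2^jP$ and $k=7$. We obtain a vector-valued polynomial $\Pi$ of degree at most $7$ with
\[
|P(y(s))-\Pi(t(s))|\le C|s-s_0|^8 .
\]
By equivalence of norms and scaling, there is a universal $c_0>0$ such that the mean of $|\Pi|^2$ over any interval starting at $t(s_0)$ is at least $c_0|\Pi(t(s_0))|^2=c_0\beta^2$. Let $N:=\max\{2,12/c_0\}$. By \eqref{eq:mono}, $t$ increases by at least $NE$ on $[s_0,s_0+4NE]$. Using $\dot t\le1$ and \eqref{eq:L2}, we get
\[
c_0NE\beta^2\le\int_{s_0}^{s_0+4NE}|\Pi(t(s))|^2ds\le6\beta^2E+CE^{17}.
\]
Since $c_0N\ge12$, the claim follows.

\smallskip
\emph{Step 2: each excursion of $y_0$ is close to a bump.} Put $\delta:=E^{1/32}$, and note that $E/\delta\to0$ as $\e\to0$. We call a component $J=(s_-,s_+)$ of $\{|y_0|>E\}$ \emph{tall} if $|y_0|\ge3E$ somewhere in $J$. Fix a tall component $J$.

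There is $s_0\in J$ with $y_1(s_0)=0$ and $|y_0(s_0)|\ge2E$. Indeed, take a component of $\{|y_0|\ge2E\}$ in $J$ on which $|y_0|$ reaches $3E$. On it, the positive and the negative variation of $y_0$ are both at least $E$. If $y_1$ did not vanish there, then $\dot y_0=y_1\dot t$ would take one of the two signs only where $\dot t<0$. One of the two variations would then be at most $E/2$, which is a contradiction.

Let $t_0:=t(s_0)$ and $h:=v(s_0)\ge2^{1/32}\delta$. By Step 1, on $J$ we have
\[
S_j/y_0^3=O(E^5),\qquad R/y_0^7=O(E).
\]
At $s_0$ we have $\xi=0$ and $y_2/y_0=32\zeta$, and \eqref{eq:S} reads
\[
\frac{y_{j+1}}{y_0}=\frac{j(65-j)}2\,\zeta\,\frac{y_{j-1}}{y_0}+O(E^5),\qquad 2\le j\le7 .
\]
Without the error term, this recursion gives the derivatives at $0$ of $(1+\frac12\zeta t^2)^{32}$. So for $j\le8$, the ratio $y_j/y_0$ differs from the $j$-th of these derivatives by $O(E^5(1+|\zeta|)^{j/2})$. As $W$ is a combination of the products $y_jy_{8-j}$, Lemma \ref{lem:W} gives, at $s_0$,
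\[
W/y_0^2=16\zeta^4+O\big(E^5(1+\zeta^4)\big).
\]
On the other hand, $y_0(W/y_0^2)^4=1+R/y_0^7=1+O(E)$. It follows that $y_0>0$ on $J$ and that $16\zeta^4h^8=1+O(E)$. In other words,
\[
|v_2(s_0)|=\frac{1+O(E)}{2h}.
\]
By \eqref{eq:S2}, we have $v_3=O(E^5)$ on $J$. Thus \eqref{eq:Tay} yields
\[
v(s)=h+\tfrac12v_2(s_0)(t(s)-t_0)^2+O(E^5),\qquad s\in\bar J .
\]
Since $v(s_\pm)=\delta$ and $h\ge2^{1/32}\delta$, we must have $v_2(s_0)<0$. Since $v>0$, we then have $|t(s)-t_0|\le Ch$ on $\bar J$, and so
\[
v(s)=h-\frac{(t(s)-t_0)^2}{4h}+O(E).
\]
Set $I_J=[\alpha_J,\beta_J]:=[t_0-2h,t_0+2h]$ and $q_J:=q_{I_J}$. On $I_J$ we have $q_J=h-(t-t_0)^2/(4h)$. As $v\ge\delta$ on $\bar J$, we conclude that $t(\bar J)\subset I_J$ and
\begin{equation}\label{eq:shadow}
v(s)=q_J(t(s))+O(E),\qquad s\in\bar J .
\end{equation}

\smallskip
\emph{Step 3: the bumps have small overlaps.} We have $t(s_+)>t_0$. Otherwise \eqref{eq:mono} would give $|t(s_+)-t_0|\le E$, and \eqref{eq:shadow} would give $\delta\ge h-CE$. In the same way, $t(s_-)<t_0$. By \eqref{eq:dist} and \eqref{eq:shadow},
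\begin{equation}\label{eq:ends}
0\le t(s_-)-\alpha_J\le3\delta,\qquad 0\le\beta_J-t(s_+)\le3\delta .
\end{equation}
Together with \eqref{eq:mono} and \eqref{eq:dist}, this implies
\begin{equation}\label{eq:outside}
q_J(t(s))\le4\delta\qquad\text{for }s\notin J .
\end{equation}
Moreover, $|J|\ge h-\delta-CE\ge c\delta$, because $q_J\circ t$ is 1-Lipschitz. In particular, there are finitely many tall components.

Let $J'=(s'_-,s'_+)$ be a tall component that follows $J$. By \eqref{eq:mono} and \eqref{eq:ends}, we have $\alpha_{J'}\ge\beta_J-7\delta$. Hence
\begin{equation}\label{eq:overlap}
q_J,\ q_{J'}\le7\delta\qquad\text{on }I_J\cap I_{J'} .
\end{equation}
If this intersection is not empty, then $t(s'_-)-t(s_+)\le6\delta$, and \eqref{eq:mono} gives $s'_--s_+\le15\delta$. Since every tall component has length at least $c\delta$, no point belongs to more than $C$ of the intervals $I_J$.

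Define $\bar f:=\sum_Jq_J^{32}$, where the sum is over the tall components. By \eqref{eq:bump} and the bounded overlap, $\|\bar f\|_{W^{32,\infty}}\le C$. Outside the tall components we have $|y_0|\le3E$. Therefore \eqref{eq:shadow} and \eqref{eq:outside} give
\begin{equation}\label{eq:close}
|y_0(s)-\bar f(t(s))|\le CE\qquad\text{for all }s .
\end{equation}

\smallskip
\emph{Step 4: comparison of lengths.} Since $h\le\tau^{1/2}$, all the intervals $I_J$ lie in $(t_*-\rho,t_*+\rho)$, where $\rho:=C\sqrt\e$. In particular, $\cE(I_J)\ge0$. Let $\tilde\w$ be the part of the extended curve from $\g(t_*-\rho)$ to $\g(t_*+\rho)$, and let $\tilde\g:=\g|_{[t_*-\rho,t_*+\rho]}$. It suffices to prove that $L(\tilde\w)>L(\tilde\g)$. Consider the following functions of $t$:
\[
\bar u:=\bar f^{(16)},\qquad n:=\sqrt{1+\bar u^2},\qquad \bar\phi:=\phi(t,\bar f),\qquad k:=\bar\phi\,\bar u/n .
\]
By \eqref{eq:bump}, we have $|\bar u|\le\frac14$ for $\e$ small. So the quantity $1-(\dot t+\bar u\dot y_{15})/n$ is non-negative, and it is at least $\frac14$ where $\dot t<\frac12$. Put $e_j:=y_j-\bar f^{(j)}(t)$. Using \eqref{eq:close}, we find
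\begin{align*}
L(\tilde\w)&\ge\int\bar\phi\,ds-C\rho E\ \ge\int\frac{\bar\phi}n\,(dt+\bar u\,dy_{15})+cE-C\rho E\\
&=\int_{t_*-\rho}^{t_*+\rho}\bar\phi\,n\,dt+\int k\,de_{15}+(c-C\rho)E .
\end{align*}
The functions $e_j$ vanish at both ends of $\tilde\w$, and $de_j=e_{j+1}dt$ for $j\le14$. Also, $\|k\|_{W^{16,\infty}}\le C$ on the relevant interval. Integrating by parts sixteen times and using \eqref{eq:close}, we obtain
\[
\Big|\int k\,de_{15}\Big|=\Big|\int e_0\,d(k^{(15)}\circ t)\Big|\le C\rho E .
\]
Finally, we compare $\bar\phi n-\phi(t,0)$ with the sum of the integrands that define the numbers $\cE(I_J)$. They agree at the points lying in at most one $I_J$. At the other points, \eqref{eq:overlap} and \eqref{eq:bump} show that every bump involved is $O(\delta^{32})=O(E)$, and so is the square of its sixteenth derivative. Both expressions are then $O(E)$. Hence
\[
\int_{t_*-\rho}^{t_*+\rho}\bar\phi\,n\,dt\ge L(\tilde\g)+\sum_J\cE(I_J)-C\rho E .
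\]
Altogether, $L(\tilde\w)-L(\tilde\g)\ge(c-C\rho)E$, which is positive for $\e$ small.
\end{proof}

It remains to find a metric for which all short bumps cost exactly nothing.

\begin{lemma}\label{lem:Phi}
There is a function $\Phi$, analytic near $0$, with $\Phi(0)=1$ and $\Phi'(0)=-\kappa^*_{16}/2$, such that the metric $\Phi(y_0)^2\bar g$ has $\cE(I)=0$ for all sufficiently short intervals $I$.
\end{lemma}

\begin{proof}
Put $\chi:=(\eta^{(16)})^2$ and $\sigma:=|I|^{32}$. The condition $\cE(I)=0$ reads
\[
\int_0^1\Phi(\sigma\eta)\sqrt{1+\sigma\chi}\,dx=1 .
\]
We look for $\Phi(y_0)=\sum_k\Phi_ky_0^k$ with $\Phi_0=1$. Comparing powers of $\sigma$, we get the recursion
\[
\Phi_k\int_0^1\eta^k=-\sum_{j=1}^k\binom{1/2}j\Phi_{k-j}\int_0^1\eta^{k-j}\chi^j,\qquad k\ge1 .
\]
In particular, $\Phi_1=-\kappa_{16}^*/2$. By H\"older's inequality, $\int\eta^k\ge\big(\int\eta^{k-j}\big)\big(\int\eta\big)^j$. With $N:=\max\chi/\int\eta$, we deduce $|\Phi_k|\le\sum_{j=1}^kN^j|\Phi_{k-j}|$. By induction, $|\Phi_k|\le(2N)^k$. So the series converges near $0$, and it solves the equation for $\sigma$ small.
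\end{proof}

We fix $r>0$ such that $\Phi$ is analytic and larger than $\frac12$ on $[-r,r]$. For a metric $g=\phi(t,y_0)^2\bar g$ with $\phi(t,0)=1$, Lemma \ref{lem:Phi} and \eqref{eq:kappa} give, for short intervals $I$,
\begin{equation}\label{eq:conf}
\cE(I)=\int_I\big(\phi(t,f_I)-\Phi(f_I)\big)\sqrt{1+(f_I^{(16)})^2}\,dt,\qquad \kappa_g(t)=-2\partial_{y_0}\phi(t,0).
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:B}]
By \eqref{eq:conf}, we have $\kappa_{g_\theta}\equiv\kappa_{16}^*-2\theta$. This is not zero for $|\theta|$ small, so no arc of $\g$ is normal. For short $I$, the number $\cE(I)$ has the sign of $\theta$, and it vanishes if $\theta=0$. Statement (ii) follows from \eqref{eq:lengthK}. Statement (i) and the description of the minimizers in (iii) follow from \eqref{eq:lengthK} and Proposition \ref{prop:main}. The bound on the length of the arcs is uniform, because the structure is invariant under translations in $t$.

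Let $\mathcal K$ be the compact space of closed sets $K$ with $\{t_1,t_2\}\subset K\subset[t_1,t_2]$, with the Hausdorff distance. Let $K_i\to K$ in $\mathcal K$. If $t\notin K$, the gaps of $K_i$ containing $t$ converge to the gap of $K$ containing $t$. If $t\in K$, then $f_{K_i}(t)\le\operatorname{dist}(t,K_i)^{32}\to0$. So $f_{K_i}\to f_K$ pointwise. These functions are bounded in $C^{31}$, hence they converge in $C^{16}$. Thus $\g_{K_i}\to\g_K$ in $C^1$, and the arc-length parametrizations converge uniformly.

The map $K\mapsto\g_K$ is also injective, since $K$ is the zero set of $f_K$. It is therefore a homeomorphism from $\mathcal K$ onto the space of minimizers. By a theorem of Curtis and Schori \cite{CS78}, extending \cite{SW75}, the closed subsets of a Peano continuum that contain a given non-empty proper closed subset form a Hilbert cube. This applies to $\mathcal K$.
\end{proof}

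\begin{proof}[Proof of Theorem \ref{thm:C}]
Choose a smooth function $\alpha:\R\to[0,\kappa_{16}^*/4]$ that has zero set $Z$ and vanishes to infinite order on $Z$. Let $g:=\phi^2\bar g$, where
\[
\phi(t,y_0):=\Phi(y_0)+\alpha(t)y_0-y_0^2 .
\]
This function is positive for $|y_0|$ small. By \eqref{eq:conf}, we have $\kappa_g=\kappa_{16}^*-2\alpha>0$, so no arc of $\g$ is normal.

If $t_0\notin Z$, then $\alpha f_I-f_I^2\ge0$ for all intervals $I$ close to $t_0$. By \eqref{eq:conf}, Proposition \ref{prop:main}, and \eqref{eq:lengthK}, the curve $\g$ is locally minimizing at $t_0$.

If $t_0\in Z$ and $I=[t_0,t_0+\ell]$, then \eqref{eq:conf} gives
\[
\cE(I)\le C\ell^{33}\max_I\alpha-c\,\ell^{65}.
\]
Since $\alpha$ vanishes to infinite order at $t_0$, this is negative for all small $\ell$. By \eqref{eq:lengthK}, the curve $\g$ is not locally minimizing at $t_0$.
\end{proof}

\begin{thebibliography}{99}

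\bibitem{ABB20} A. Agrachev, D. Barilari, and U. Boscain. \emph{A comprehensive introduction to sub-Riemannian geometry}. Cambridge University Press, 2020.

\bibitem{AS96} A. A. Agrachev and A. V. Sarychev. Abnormal sub-Riemannian geodesics: Morse index and rigidity. \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire}, 13(6):635--690, 1996.

\bibitem{BPS} F. Boarotto, N. Paddeu, and A. Socionovo. Necessary and sufficient conditions for length-minimality of strongly $C^1$ isolated strictly abnormal curves. arXiv:2612.45262.

\bibitem{CLN} N. Cavallucci, E. Le Donne, and S. Nicolussi Golo. Carnot geodesics with arbitrarily small H\"older exponents. arXiv:2612.24841.

\bibitem{CJMRSSS} Y. Chitour, F. Jean, R. Monti, L. Rifford, L. Sacchelli, M. Sigalotti, and A. Socionovo. Not all sub-Riemannian minimizing geodesics are smooth. arXiv:2501.18920.

\bibitem{CS78} D. W. Curtis and R. M. Schori. Hyperspaces of Peano continua are Hilbert cubes. \emph{Fund. Math.}, 101(1):19--38, 1978.

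\bibitem{LS95} W. Liu and H. J. Sussmann. Shortest paths for sub-Riemannian metrics on rank-two distributions. \emph{Mem. Amer. Math. Soc.}, 118(564), 1995.

\bibitem{MR20} T. Mietton and L. Rizzi. Branching geodesics in sub-Riemannian geometry. \emph{Geom. Funct. Anal.}, 30:1139--1151, 2020.

\bibitem{Mon94} R. Montgomery. Abnormal minimizers. \emph{SIAM J. Control Optim.}, 32(6):1605--1620, 1994.

\bibitem{Nag66} T. Nagano. Linear differential systems with singularities and an application to transitive Lie algebras. \emph{J. Math. Soc. Japan}, 18:398--404, 1966.

\bibitem{Olv99} P. J. Olver. \emph{Classical invariant theory}. Cambridge University Press, 1999.

\bibitem{PS25} N. Paddeu and A. Socionovo. Strictly abnormal geodesics with a degeneracy point in the interior of their domain. arXiv:2505.11284.

\bibitem{RST} L. Rizzi, M. Sigalotti, and N. Tedesco. Branching of regular abnormal geodesics in sub-Riemannian manifolds of rank two. arXiv:2607.29315.

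\bibitem{RSS} T. Rossi, A. J. A. Schiavoni Piazza, and A. Socionovo. Interior singularity and branching of geodesics in real-analytic sub-Riemannian manifolds. arXiv:2603.23068.

\bibitem{SW75} R. M. Schori and J. E. West. The hyperspace of the closed unit interval is a Hilbert cube. \emph{Trans. Amer. Math. Soc.}, 213:217--235, 1975.

\end{thebibliography}

\end{document}
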